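\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Ex{\mathbb{E}}
\def\eps{\varepsilon}
\def\cF{\mathcal{F}}
\def\cT{\mathcal{T}}
\def\cA{\mathcal{A}}
\def\PW{\mathrm{PW}}
\def\tM{(\texttt{M})}
\def\tL{(\texttt{L})}
\def\tH{(\texttt{H})}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Efficient Local Estimation of a Multivariate Density and its Derivatives\\
with Models of Unbounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Str\"ahl, Ziegel and D\"umbgen obtained linear expansions for local estimators of a multivariate density, or log-density, and its derivatives. Their local models have degree two or three. We prove linear expansions for any degree, which may grow with the sample size. They cover local moment matching, local log-likelihood, and local Hyv\"arinen score estimation, the case left open by these authors. If the degree diverges, the three methods have the same standardized limit distribution. Suitably tuned, they are asymptotically minimax among all estimators, including the constant, and jointly for all derivatives up to a given order. This holds on local Denjoy--Carleman classes, which exhaust the infinitely differentiable densities, and, with non-polynomial models, on classes of densities that are holomorphic in a bounded domain. For $m$ times differentiable densities, the loss of efficiency vanishes as $m\to\infty$.
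\end{abstract}

\tableofcontents

\section{Introduction}

Let $X_1,\dots,X_n$ be an independent sample from a density $f$ on $\R^d$, and let $x$ be a point with $f(x)>0$. The quantities to be estimated are the partial derivatives $g^{(\alpha)}(x)$ up to a fixed order, where $g=f$ or $g=\ell:=\log f$.

Str\"ahl, Ziegel and D\"umbgen \cite{SZD} compare kernel density estimation with local moment matching \tM, local log-likelihood \tL\ and a localized version \tH\ of the score of Hyv\"arinen \cite{Hy}. Their main results are linear expansions of the first three estimators for $f\in\mathcal C_b^4(\R^d)$ and $|\alpha|\le2$. The smallest errors, of order $n^{-(4-|\alpha|)/(8+d)}$, are those of a cubic refinement of \tM. These rates do not improve in general when $f$ is smoother, the comparison ignores constants, and \tH\ is not analyzed beyond the Gaussian kernel.

We prove linear expansions for \tM, \tL\ and \tH\ that hold uniformly in the degree of the local model (Theorem~\ref{thm:LE}), and we deduce that all three methods are efficient (Theorem~\ref{thm:eff}). For instance, let the directional derivatives of $f$ of order $m$ be bounded by $M_m$ near $x$, where $M_m^{1/m}/m\to\infty$. Then \tM\ achieves
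\begin{equation}\label{eq:intro}
 \Ex\bigl(\hat f^{(\alpha)}(x)-f^{(\alpha)}(x)\bigr)^2
 \ \sim\ \frac{f(x)\,\Lambda_n^{d+2|\alpha|}}{(2\pi)^d\,n}\int_{\|\xi\|\le1}\xi^{2\alpha}\,d\xi,
 \qquad \Lambda_n:=\min_{m\ge0}\,(nM_m^2)^{1/(2m+d)},
\end{equation}
and no estimator has a smaller local minimax risk, not even by a constant factor. The rates of \cite{SZD} correspond to the single term $m=4$ in this minimum. If $f$ is holomorphic in a bounded complex neighborhood of $x$, the unit ball in \eqref{eq:intro} is replaced by a convex body which comes from pluripotential theory. We also determine the bias of \tH\ for fixed degree and general kernels (Theorem~\ref{thm:H}).

Much is known about fixed degrees. The optimal rates under finite smoothness go back to Stone \cite{St}, and Donoho and Liu \cite{DL} determine the minimax constant in such problems up to a factor $1.25$. Loader \cite{Lo} treats \tL\ for any fixed degree, and Pinkse and Schurter \cite{PS} study univariate estimators which include \tH\ with compactly supported kernels. For \tM, adaptive rates on H\"older classes are in \cite{BKO,BK}, and \cite{BK} expresses the variance by a Christoffel function. Models of growing dimension have been used to obtain rates for global losses, see \cite{BS} for the likelihood and \cite{FFLW} for score matching.

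The closest results on exact constants are those for very smooth functions by Ibragimov and Has'minskii \cite{IH}, Golubev and Levit \cite{GL} and their successors \cite{Be,BL,LL,LS}. They use Fourier cut-off kernels and global assumptions, such as analyticity in a strip or tube. Our lower bound follows their scheme of almost band-limited perturbations. For bounded domains of analyticity, orders of magnitude are given in \cite{Ib}. Our assumptions concern only a neighborhood of $x$. To our knowledge, the exact constants for these local multivariate classes are new, and so are the expansions and the efficiency of \tL\ and \tH\ with growing degree.

One ingredient is that reproducing kernels of polynomial spaces have Paley--Wiener scaling limits. This is known, see Kro\'o and Lubinsky \cite{KL} and, for symmetric convex bodies, Huang \cite{Hu}. We need versions for non-polynomial models and for Dirichlet forms, and we prove them with normal families, as Lubinsky \cite{Lu} does in one dimension.

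Section~\ref{sec:est} defines the models and estimators, and Section~\ref{sec:asy} states their asymptotic properties. All proofs are collected in Appendix~\ref{app}.

\section{Local Estimation with Models of Arbitrary Degree}\label{sec:est}

\subsection{Preliminaries}

We fix an integer $J\ge2$, the highest order of the derivatives to be estimated. The Euclidean norm on $\R^d$ or $\C^d$ is $\|\cdot\|$, the gradient of $q$ is $Dq$, and $D^mq(y;v):=(d/dt)^m q(y+tv)|_{t=0}$. The Fourier transform is $\widehat G(\xi):=\int G(z)e^{-i\xi^\top z}dz$.

Let $\gamma:\C^d\to[0,\infty)$ be Lipschitz continuous with $\gamma(tz)=t\gamma(z)$ for $t\ge0$ and $\gamma(\bar z)=\gamma(z)>0$ for $z\ne0$. Put
\[
 \Omega:=\{\gamma<1\},\qquad U:=\Omega\cap\R^d,\qquad \rho:=1-\gamma\ \text{ on }U .
\]
Every bounded, convex, open neighborhood of $0$ which is invariant under conjugation is such a set $\Omega$, but convexity is not required.

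\paragraph{The kernel function.}
Except in Section~\ref{sec:H}, we assume (C1), and for \tH\ also (C2).
\begin{itemize}
\item[(C1)] $K$ is bounded, measurable, zero outside $U$ and continuous at $0$ with $K(0)=1$. Moreover, $K\ge c\rho^a$ on $U$ for some $c>0$ and $a\ge0$.
\item[(C2)] $K$ is Lipschitz continuous on $\R^d$, $a\ge2$, and $K+\rho\|DK\|\le C\rho^a$ almost everywhere on $U$.
\end{itemize}
An example is $K=(1-\gamma^2)_+^2$. The rectangular and Epanechnikov kernels satisfy (C1). The normalization $K(0)=1$ has no effect on the estimators. We write
\[
 \|F\|_K^2:=\int K\|F\|^2,\qquad \|q\|_{(J)}:=\max_{|\beta|\le J}\,\sup_U|q^{(\beta)}| .
\]

\subsection{Local Models}

A local model of degree $p\ge J$ is a finite-dimensional space $V_p$ of functions on $U$. We use two families of models. Each comes with a norm $\nu$ on $\R^d$ and with its \emph{spectrum}
\[
 S:=\{\xi\in\R^d:\ \xi^\top y\le\nu(y)\text{ for all }y\in\R^d\}.
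\]

\paragraph{Polynomial models (P).}
Here the restriction of $\gamma$ to $\R^d$ is assumed to be a norm, and $\nu$ is this norm. The space $V_p$ consists of the real polynomials of degree at most $p$.

\paragraph{Bergman models (B).}
Here $\Omega$ is assumed to be pseudoconvex, which is automatic if $d=1$ or if $\Omega$ is convex. Let $\Omega_p:=(1+1/p)\Omega$ and $\Omega_p^+:=(1+2/p)\Omega$. Let $H$ be the real Hilbert space of square-integrable holomorphic functions on $\Omega_p^+$ which are real on $U$. The restriction map from $H$ to $L^2(K)$ is compact. Hence $\{q\in H:\int Kq=0\}$ has an orthonormal basis $(e_j)$ which is also orthogonal in $L^2(K)$. We set
\[
 V_p:=\operatorname{span}\bigl(\{1\}\cup\{e_j:\|e_j\|_K\ge e^{-p}\}\bigr),
\]
and we consider only $p\ge p_0(\gamma,K,J)$. To define $\nu$, we use the relative extremal function
\[
 u(z):=\sup\{v(z):\ v\text{ plurisubharmonic on }\Omega,\ v\le1,\ v\le0\text{ on }U\}.
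\]

\begin{lem}\label{lem:nu}
The function $u$ is plurisubharmonic. The limit $\nu(y):=\lim_{t\downarrow0}u(ity)/t$ exists and defines a norm on $\R^d$, and
\[
 u(z)=(1+o(1))\,\nu(\im z)\quad\text{as }z\to0 .
\]
If $\gamma$ is a norm on the complex vector space $\C^d$, then $\nu=(4/\pi)\gamma$ on $\R^d$.
\end{lem}

Doubly orthogonal bases go back to Bergman, and their relation to $u$ is familiar from the theory of widths, see \cite{Za}. The norm $\nu$ is an analogue of the metric of Baran \cite{Ba}.

\subsection{The Three Estimators}

For a bandwidth $h>0$, let $N:=nh^d$, $f_h(z):=f(x+hz)$, $g_h(z):=g(x+hz)$ and
\[
 \hat\mu(\psi):=\frac1N\sum_{i=1}^n\psi\bigl(h^{-1}(X_i-x)\bigr),\qquad
 \mu(\psi):=\Ex\hat\mu(\psi)=\int\psi f_h .
\]
Let $\hat q$ minimize, over $q\in V_p$, the criterion
\begin{align*}
 &\tM && \tfrac12\textstyle\int Kq^2-\hat\mu(Kq), && g=f,\\
 &\tL && \textstyle\int Ke^q-\hat\mu(Kq), && g=\ell,\\
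 &\tH && \hat\mu\bigl(\tfrac12K\|Dq\|^2+\dv(KDq)\bigr), && g=\ell .
\end{align*}
For \tH\ we require $q(0)=0$. If there is no unique minimizer, let $\hat q:=0$. The estimators are
\[
 \hat g^{(\alpha)}(x):=h^{-|\alpha|}\hat q^{(\alpha)}(0),\qquad\alpha\in I,
\]
where $I:=\{|\alpha|\le J\}$ for \tM\ and \tL, and $I:=\{1\le|\alpha|\le J\}$ for \tH. Quadratic polynomials give the estimators of \cite{SZD}, and the refined version of \tM\ in that paper corresponds to cubic polynomials. We put $c_f:=1$ if $g=f$ and $c_f:=1/f(x)$ if $g=\ell$, and $\sigma_f:=c_f\sqrt{f(x)}$.

\section{Asymptotic Properties}\label{sec:asy}

\subsection{Linear Expansions}

In this subsection $f$, $h$ and $p$ may all depend on $n$. In particular, moving points $x$ are covered. We assume that $f_h$ is $J$ times continuously differentiable near $\bar U$ and that, for a fixed constant $B$,
\begin{equation}\tag{F}\label{F}
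 1/B\le f_h\le B\quad\text{and}\quad\rho\|Df_h\|\le B\quad\text{on }U .
\end{equation}
The effective bandwidth and the approximation error are
\[
 \tau:=h/p,\qquad \delta:=\min_{q\in V_p}\|g_h-q\|_{(J)} .
\]
The limit distribution involves the real functions $G_\alpha$ and the matrix $\Gamma=(\Gamma_{\alpha\beta})_{\alpha,\beta\in I}$ given by
\[
 G_\alpha(z):=\frac1{(2\pi)^d}\int_S(-i\xi)^\alpha e^{i\xi^\top z}\,d\xi,\qquad
 \Gamma_{\alpha\beta}:=\int G_\alpha G_\beta=\frac1{(2\pi)^d}\int_S(-i\xi)^\alpha(i\xi)^\beta\,d\xi .
\]

\begin{thm}[Asymptotics for any degree]\label{thm:LE}
Consider \tM, \tL\ or \tH\ with model (P) or (B), and assume \eqref{F}. There is a constant $k=k(d,J,\gamma,K,B)$ such that the following holds whenever $p^k(\delta+N^{-1/2})\to0$.

\textbf{(a)} The minimizer $\hat q$ exists and is unique with probability tending to one, and for $\alpha\in I$,
\begin{equation}\tag{LE}\label{LE}
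 \tau^{|\alpha|}\bigl(\hat g^{(\alpha)}(x)-g^{(\alpha)}(x)\bigr)
 =\frac{c_f}{n\tau^d}\sum_{i=1}^n\Bigl[G_{\alpha,n}\Bigl(\frac{X_i-x}\tau\Bigr)-\Ex G_{\alpha,n}\Bigl(\frac{X_1-x}\tau\Bigr)\Bigr]
 +O_p\bigl(p^k(\delta+N^{-1})\bigr).
\end{equation}
The functions $G_{\alpha,n}$ are deterministic, vanish outside $pU$ and are bounded in $L^2(\R^d)$. For \tM, the remainder is deterministic.

\textbf{(b)} If $p\to\infty$, then $G_{\alpha,n}\to G_\alpha$ in $L^2(\R^d)$. If in addition $p^kN^{1/2}\delta\to0$, then
\[
 \Bigl(\sigma_f^{-1}\sqrt{n\tau^{d+2|\alpha|}}\,\bigl(\hat g^{(\alpha)}(x)-g^{(\alpha)}(x)\bigr)\Bigr)_{\alpha\in I}
 \ \to_d\ \mathcal N(0,\Gamma).
\]
\end{thm}

The limit in (b) is the same for the three methods and for all admissible kernels on $U$.

\paragraph{Rates of convergence.}
Let $f$ be fixed and $m>J$ times continuously differentiable near $x$. With model (P) and $p=m-1$, Taylor's formula gives $\delta=O(h^m)$. For $h=n^{-1/(2m+d)}$, all three estimators therefore have errors
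\[
 \hat g^{(\alpha)}(x)-g^{(\alpha)}(x)=O_p\bigl(n^{-(m-|\alpha|)/(2m+d)}\bigr).
\]
For $m=4$ these are the best rates in \cite{SZD}.

\subsection{Local Hyv\"arinen Score Estimation}\label{sec:H}

For polynomials of fixed degree $p$, the bias of \tH\ can be computed for kernels with arbitrary support. Let $K\ge0$, $K\not\equiv0$, be continuously differentiable, and let $K$ and $\|DK\|$ be bounded and have finite moments of all orders. Let $V^0$ be the space of polynomials of degree at most $p$ which vanish at $0$, with inner product $\langle q,r\rangle:=\int KDq^\top Dr$. For a polynomial vector field $F$ and $\alpha\in I$, define $\Pi F,\,r_\alpha\in V^0$ by
\[
 \langle\Pi F,q\rangle=\int KF^\top Dq,\qquad\langle r_\alpha,q\rangle=q^{(\alpha)}(0)\qquad(q\in V^0).
\]
Finally, let $t_j(z):=D^j\ell(x;z)/j!$.

\begin{thm}[Asymptotics for \tH\ with general kernels]\label{thm:H}
Let $m\in\{p+1,p+2\}$. Let $f$ be bounded, and $m$ times continuously differentiable near a point $x_o$ with $f(x_o)>0$. If $x\to x_o$, $h\to0$ and $N\to\infty$, then
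\[
 h^{|\alpha|}\bigl(\hat\ell^{(\alpha)}(x)-\ell^{(\alpha)}(x)\bigr)
 =\sum_{j=1}^{m-p}h^{p+j}b_j^{(\alpha)}(0)+o(h^m)
 -\frac{(\hat\mu-\mu)\bigl(\dv(KDr_\alpha)\bigr)}{f(x_o)}+o_p(N^{-1/2}),
\]
where
\[
 b_1:=\Pi(Dt_{p+1}),\qquad b_2:=\Pi\bigl(Dt_{p+2}+t_1D(t_{p+1}-b_1)\bigr).
\]
\end{thm}

If $K$ is even, then $b_j$ has the parity of $p+j$. For $p=2$ and $m=4$, the bias of the rescaled gradient is thus $h^3Db_1(0)+o(h^4)$, and that of the rescaled Hessian matrix is $h^4D^2b_2(0)+o(h^4)$. This is the expansion left open in \cite{SZD}.

\subsection{Efficiency}

We consider two types of smoothness classes. Each is given by a neighborhood $W$ of $x$ and a norm $\|\cdot\|_*$ for functions on $W$. Outside $W$, the density is arbitrary.

\paragraph{Denjoy--Carleman classes (D).}
We use model (P). Let $W$ be an open ball around $x$, let $M_0,M_1,\ldots>0$ satisfy $M_m^{1/m}/m\to\infty$, and put
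\[
 \|g\|_*:=\sup_{m\ge0}\ \sup_{y\in W,\,v\in U}\frac{|D^mg(y;v)|}{M_m},\qquad
 \Lambda_n:=\min_{m\ge0}\,(nM_m^2)^{1/(2m+d)}
\]
for $g\in\mathcal C^\infty(W)$. Every function which is infinitely differentiable near $x$ has finite norm for some $W$ and $(M_m)$.

\paragraph{Analytic classes (A).}
We use model (B). Let $W:=x+U$. If $g|_W$ extends holomorphically to $x+\Omega$, put
\[
 \|g\|_*:=\sup_{x+\Omega}|g|,\qquad\Lambda_n:=\tfrac12\log n .
\]

In both cases, let $\cF(B)$ be the set of probability densities with $f\ge1/B$ on $W$ and $\|g\|_*\le B$. A \emph{loss function} is a continuous map $\omega:\R^I\to[0,\infty)$ with convex, symmetric sublevel sets. The risk of an estimator $T=(T_\alpha)_{\alpha\in I}$ is
\[
 R_n(T,f):=\Ex_f\,\omega\Bigl(\Bigl(\sigma_f^{-1}\sqrt{n/\Lambda_n^{d+2|\alpha|}}\,\bigl(T_\alpha-g^{(\alpha)}(x)\bigr)\Bigr)_{\alpha\in I}\Bigr).
\]
We write $\hat g:=(\hat g^{(\alpha)}(x))_{\alpha\in I}$, and $\zeta$ is a random vector with distribution $\mathcal N(0,\Gamma)$.

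\begin{thm}[Efficiency of \tM, \tL\ and \tH]\label{thm:eff}
Consider a class of type (D) or (A).

\textbf{(a)} There are degrees $p_n$ and bandwidths $h_n$, not depending on $B$ or $K$, such that each of the three estimators satisfies
\[
 \sup_{f\in\cF(B)}\bigl|R_n(\hat g,f)-\Ex\,\omega(\zeta)\bigr|\to0
\]
for every bounded loss function. For \tM, this also holds for $\omega(y)=y_\alpha^2$.

\textbf{(b)} For every loss function, every $f_o\in\cF(B)$ and every $\eps>0$,
\[
 \liminf_{n\to\infty}\ \inf_T\ \sup_{f\in\cF(2B):\,\|g-g_o\|_*\le\eps}R_n(T,f)\ \ge\ \Ex\,\omega(\zeta).
\]
Here $g_o$ is $f_o$ or $\log f_o$, and the infimum runs over all estimators.
\end{thm}

\paragraph{Examples.}
If $U$ is the Euclidean unit ball, case (D) gives \eqref{eq:intro}. For the Gevrey sequence $M_m=(m!)^sR^{-m}$ with $s>1$, Stirling's formula shows that $\Lambda_n\sim R^{-1}((\log n)/(2s))^s$.

If $\Omega$ is the complex Euclidean ball of radius $R$, then by Lemma~\ref{lem:nu} the spectrum in case (A) is the ball of radius $4/(\pi R)$. With $v_d$ the volume of the unit ball of $\R^d$, the local minimax mean squared error for $f(x)$ is then
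\[
 (1+o(1))\,\frac{v_df(x)}{n}\Bigl(\frac{\log n}{\pi^2R}\Bigr)^d .
\]

\paragraph{Finite smoothness.}
Let $(M_j)$ be any positive sequence. Define $\cF_m(B)$ as in case (D), but for $g\in\mathcal C^m(W)$ and with derivatives up to order $m$ only. Define $R_{n,m}$ like $R_n$, with $\Lambda_{n,m}:=(nM_m^2)^{1/(2m+d)}$ in place of $\Lambda_n$.

\begin{cor}\label{cor:finite}
Let $B$ be so large that $\bigcap_m\cF_m(B/2)\ne\emptyset$. There are numbers $\theta_m\to1$ such that, for model (P) with $p=m^2$ and $h=\theta_m^2p/\Lambda_{n,m}$, and for the estimators and loss functions of Theorem~\ref{thm:eff}(a),
\[
 \lim_{m\to\infty}\limsup_{n\to\infty}\sup_{f\in\cF_m(B)}R_{n,m}(\hat g,f)
 =\lim_{m\to\infty}\liminf_{n\to\infty}\,\inf_T\sup_{f\in\cF_m(B)}R_{n,m}(T,f)=\Ex\,\omega(\zeta).
\]
\end{cor}

\subsection{Conclusions}

The advantage of refined moment matching found in \cite{SZD} is due to its degree. Once the degree is free, \tM, \tL\ and \tH\ have the same rates, and on the classes (D) and (A) they attain the best possible limit distribution. One may therefore choose among them on other grounds: \tM\ is linear, \tL\ gives a positive density estimate, and \tH\ estimates the derivatives of $\ell$ by solving a linear system.

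Our tuning parameters depend on the smoothness class, so we make no claim of adaptivity. For growing degrees we need compactly supported kernels. The exact minimax constant for a fixed finite $m$ is not determined here.

\appendix
\section{Appendix: Proofs and Auxiliary Results}\label{app}

The letters $c$ and $C$ denote positive constants which do not depend on $n$ or $p$ and may change from one occurrence to the next. Since $p\ge2$, constant factors can be absorbed into $p^C$. The three lemmas of Section~\ref{app:aux} use no result of this paper except Lemma~\ref{lem:nu} and its proof.

Let $\PW$ be the space of real functions $G\in L^2(\R^d)$ with $\widehat G=0$ outside $S$. Its elements extend to entire functions, differentiation is a bounded operator on it, and
\begin{equation}\label{eq:repr}
 \int G_\alpha G=G^{(\alpha)}(0)\qquad(G\in\PW)
\end{equation}
by Plancherel's formula. Let $\cT$ be the dense subspace of those $G\in\PW$ for which $\widehat G$ is smooth and supported in $\theta S$ for some $\theta<1$.

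\subsection{Local Models}

\begin{proof}[\bf Proof of Lemma~\ref{lem:nu}]
For small $c$, the function $c\|\im z\|$ competes in the definition of $u$, so $u\ge c\|\im z\|$. Let $a$ and $y$ be real with $a+\zeta y\in\Omega$ for all complex $|\zeta|<1$. In the upper half disc, the harmonic function $(4/\pi)\im\artanh\zeta$ has boundary values $0$ on the diameter and $1$ on the arc. The maximum principle gives
\begin{equation}\label{eq:disc}
 u(a+ity)\le(4/\pi)\arctan t\qquad(0\le t<1).
\end{equation}
Hence $u\le C\|\im z\|$ near every compact subset of $U$. The upper semicontinuous regularization of $u$ is therefore itself a competitor, so $u$ is plurisubharmonic.

If $\Phi$ is an affine map with real coefficients and $\Phi(\Omega)\subset\Omega$, then $u\circ\Phi\le u$. Fix $\theta\in(0,1)$. As $\gamma$ is Lipschitz, $\Phi(z)=a'+\theta A(z-a)$ is such a map whenever $a,a'$ are real and small and the real matrix $A$ is close to the identity. Thus there is an $\eps>0$ such that
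\begin{equation}\label{eq:compare}
 u(a'+i\theta y')\le u(a+iy)\quad\text{if }\|a\|,\|a'\|,\|y\|\le\eps\text{ and }\|y'-y\|\le\eps\|y\| .
\end{equation}

Fix $y\neq0$, and choose $t_j\downarrow0$ such that $u(it_jy)/t_j$ tends to $\liminf_{t\downarrow0}u(ity)/t$. Consider the subharmonic function $s+it\mapsto u(\theta(s+it)y)$ on the rectangle $|s|\le s_0$, $0\le t\le t_j$, where $s_0$ is small and fixed. It vanishes on the lower side and is at most $Ct$ on the vertical sides. By \eqref{eq:compare}, it is at most $u(it_jy)$ on the upper side. So it is bounded by the harmonic function
\[
 t\,u(it_jy)/t_j+C(3s^2t-t^3+t_j^2t),
\]
with $C$ independent of $j$. Put $s=0$, let $t\downarrow0$, and then let $j\to\infty$. This gives $\theta\limsup u(ity)/t\le\liminf u(ity)/t$. Since $\theta$ is arbitrary, $\nu(y)$ exists.

Now let $a_j\to0$, $t_j\downarrow0$ and $y_j\to y\ne0$ be arbitrary. By \eqref{eq:compare},
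\[
 u(i\theta t_jy)\le u(a_j+it_jy_j)\le u(it_jy/\theta)\quad\text{for large }j .
\]
Hence $u(a_j+it_jy_j)/t_j\to\nu(y)>0$. It follows that $\nu$ is continuous and that $u(z)=(1+o(1))\nu(\im z)$. The function $\nu(\im z)$ is the locally uniform limit of $u(tz)/t$, so it is plurisubharmonic, which means that $\nu$ is convex. It is positively homogeneous, and it is even because $u(\bar z)=u(z)$.

Finally, let $\gamma$ be a complex norm and $\gamma(y)=1$. Then \eqref{eq:disc} gives $\nu(y)\le4/\pi$. By the Hahn--Banach theorem, there is a $\xi$ with $\xi^\top y=1$ and $|\xi^\top z|\le\gamma(z)$ for all $z$. Averaging with $\bar\xi$, we may take $\xi$ real. The competitor $(4/\pi)\im\artanh(\xi^\top z)$ shows that $\nu(y)\ge4/\pi$.
\end{proof}

\begin{lem}\label{lem:model}
Let $q\in V_p$, let $F=q$ or $F=Dq$, and let $\phi$ be a component of $F$.

\textbf{(a)} In both models, $\dim V_p\le p^C$,
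\[
 \|\phi\|_{(J)}\le p^C\|F\|_K,\qquad\sup_{U/2}|\phi|\le Cp^{d/2}\|F\|_K,
\]
and, under (C2), $\int K^2\|D\phi\|^2\le Cp^2\|F\|_K^2$.

\textbf{(b)} In model (B), $\sup_{\Omega_p}|\phi|\le p^Ce^p\|F\|_K$. Moreover, every bounded $\psi\in H$ satisfies
\[
 \min_{r\in V_p}\|\psi-r\|_{(J)}\le p^Ce^{-p}\sup_{\Omega_p^+}|\psi| .
\]
\end{lem}

\begin{proof}
We begin with (b). The distance from $\Omega_p$ to the complement of $\Omega_p^+$ is at least $c/p$, so
\begin{equation}\label{eq:mean}
 \sup_{\Omega_p}\bigl(|r|+\|Dr\|\bigr)\le p^C\|r\|_H\qquad(r\in H).
\end{equation}
The functions $1,e_1,e_2,\ldots$ are orthogonal in $L^2(K)$, whence $\|q\|_H\le Ce^p\|q\|_K$. This settles the case $F=q$. For $F=Dq$ we may assume $q(0)=0$. Integration along rays, Lemma~\ref{lem:inverse}(a) with $C_0=2$ and \eqref{eq:mean} give
\[
 \|q\|_K\le C\sup_U\|Dq\|\le p^C\bigl(\|Dq\|_K+e^{-p}\|q\|_K\bigr).
\]
For $p\ge p_0$ the last term can be absorbed. So $\|q\|_K\le p^C\|Dq\|_K$, and \eqref{eq:mean} applies again.

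Given $\psi$, expand $\psi-\int K\psi/\int K$ in the basis $(e_j)$, and let $\psi'$ be the sum of the terms with $\|e_j\|_K<e^{-p}$. Then $\psi-\psi'\in V_p$, $\|\psi'\|_H\le C\sup|\psi|$ and $\|\psi'\|_K\le e^{-p}\|\psi'\|_H$. Now apply \eqref{eq:mean} and Lemma~\ref{lem:inverse}(a) with $C_0=1$ to $\psi'$.

As to (a), in both models $\sup_{\Omega_p}|\phi|\le e^{C_0p}\|F\|_K$ for some $C_0$. For (B) this was just shown. For (P), expand $\phi$ in products of Legendre polynomials on a small cube around $0$; these are bounded by $e^{Cp}$ on $2\Omega$. The three inequalities now follow from Lemma~\ref{lem:inverse}. If $(q_j)$ is an $L^2(K)$-orthonormal basis of $V_p$, the first of them gives $\sum_jq_j^2\le p^C$ on $U$. Hence $\dim V_p=\int K\sum_jq_j^2\le p^C$.
\end{proof}

\begin{lem}\label{lem:limit}
Let $p\to\infty$.

\textbf{(a)} Let $F_p=q_p$ or $F_p=Dq_p$, where $q_p\in V_p$ and $\|F_p\|_K=O(p^{-d/2})$. Then every subsequence of $F_p(\cdot/p)$ has a further subsequence which converges locally uniformly on $\C^d$, and the components of the limit belong to $\PW$.

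\textbf{(b)} For each $G\in\cT$ there are $q_p\in V_p$ such that all partial derivatives of $q_p(\cdot/p)-G$ of order at most $J$ tend to zero, both at the origin and in the norm of $L^2(pU)$.
\end{lem}

\begin{proof}
(a) Let $\phi$ be a component of $F_p$. By Lemma~\ref{lem:model}, $|\phi|\le C$ on $U/2$ and $|\phi|\le p^C$ on $U$. Put $b(z):=(1-cz^\top z)^{\lceil\sqrt p\rceil}$, where $c\|z\|^2\le1$ on $\Omega$. Then $|b\phi|\le C$ on all of $U$, $|b|\le2^{\sqrt p+1}$ on $\Omega$, and $b(\cdot/p)\to1$ locally uniformly.

In model (B), Lemma~\ref{lem:model}(b) gives $|b\phi|\le Ce^{p'}$ on $\Omega$ with $p'=p+O(\sqrt p)$. By the definition of $u$,
\[
 |b\phi|\le Ce^{p'u}\quad\text{on }\Omega .
\]
In model (P), $b\phi$ is a polynomial of degree at most $p'=p+O(\sqrt p)$. Bernstein's inequality states that a univariate polynomial $P$ of this degree satisfies $|P(it)|\le(t+\sqrt{1+t^2})^{p'}\max_{[-1,1]}|P|$ for $t\ge0$. Applied on the line through $a\in U$ with direction $y$, it gives
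\[
 |b\phi(a+iy)|\le C\exp\bigl(p'\nu(y)/\rho(a)\bigr).
\]
In both cases, $|\phi(z/p)|\le(C+o(1))e^{\nu(\im z)}$ locally uniformly on $\C^d$; for (B) we use Lemma~\ref{lem:nu}. Montel's theorem provides convergent subsequences. Each limit is entire and bounded by $Ce^{\nu(\im z)}$. It lies in $L^2(\R^d)$ by Fatou's lemma, since $\int K(z/p)\phi(z/p)^2dz=O(1)$. As $\nu$ is the support function of $S$, the Paley--Wiener--Schwartz theorem \cite[Theorem~7.3.1]{Ho1} shows that its Fourier transform vanishes outside $S$.

(b) In model (P), let $\widehat G$ be supported in $\theta^2S$ with $\theta<1$. The $m$-th derivatives of $G(p\,\cdot)$ in directions $v\in\bar U$ are bounded by $C(\theta^2p)^m$. Lemma~\ref{lem:jackson} with $m=\lfloor\eps p\rfloor$ gives $q_p$ with $\|q_p-G(p\,\cdot)\|_{(J)}\le Ce^{-cp}$, which suffices.

In model (B), Lemmas~\ref{lem:dbar} and \ref{lem:model}(b) give the same bound with $G(pz)e^{-pz^\top z}$ in place of $G(pz)$. It remains to note that all derivatives of $G(z)e^{-z^\top z/p}$ converge to those of $G$, pointwise and in $L^2(\R^d)$.
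\end{proof}

\subsection{Linear Expansions}

\begin{proof}[\bf Proof of Theorem~\ref{thm:LE}]
\textbf{Step 1 (linearization).}
Choose $q_*\in V_p$ with $\|g_h-q_*\|_{(J)}=\delta$, and write $\Delta:=\hat q-q_*$. Put $v:=1$ for \tM, and $v:=f_h/f(x)$ for \tL\ and \tH. We show that
\begin{equation}\label{eq:lin}
 \Delta^{(\alpha)}(0)=c_f(\hat\mu-\mu)(\psi_\alpha)+O_p\bigl(p^C(\delta+N^{-1})\bigr),
\end{equation}
where $\psi_\alpha$ vanishes outside $U$ and $|\psi_\alpha|\le p^C$. This gives \eqref{LE} with
\[
 G_{\alpha,n}:=p^{-d-|\alpha|}\psi_\alpha(\cdot/p).
\]
The constant $k\ge d$ is chosen larger than all exponents that occur in this step.

If $|\psi|\le p^C$ and $\psi$ vanishes outside $U$, then $\hat\mu(\psi)$ has variance at most $p^C/N$. We sum this bound over orthonormal bases and use Lemma~\ref{lem:model}(a). It follows that the empirical linear and bilinear forms below differ from their expectations by $O_p(p^CN^{-1/2})$ in operator norm. The underlying norm is $\|q\|_K$ for \tL, and $\|Dq\|_K$, modulo constants, for \tH.

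For \tM\ and \tL, define $\kappa\in V_p$ by $\int Kv\kappa q=q^{(\alpha)}(0)$ for all $q\in V_p$, and let $\psi_\alpha:=K\kappa$. By Lemma~\ref{lem:model}(a), $\|\kappa\|_{(J)}\le p^C$. For \tM, the normal equations give $\hat q^{(\alpha)}(0)=\hat\mu(K\kappa)$, while $\mu(K\kappa)=q_*^{(\alpha)}(0)+O(p^C\delta)$. This proves \eqref{eq:lin} with a deterministic remainder.

For \tL, we have $e^{q_*}=f_h(1+O(\delta))$ on $U$. So the linear form $\lambda(q):=\hat\mu(Kq)-\int Ke^{q_*}q$ has norm $\eta=O_p(p^C(\delta+N^{-1/2}))$. The increment of the criterion from $q_*$ to $q_*+q$ is
\[
 -\lambda(q)+\int Ke^{q_*}(e^q-1-q)\ \ge\ -\eta\|q\|_K+c\|q\|_K^2,
\]
provided that $\sup_U|q|\le1$. This proviso holds on a ball $\|q\|_K\le p^{-C}$, and with probability tending to one the increment is positive on the boundary of this ball. By strict convexity there is then a unique minimizer. It lies in the ball, so $\|\Delta\|_K\le\eta/c$. The likelihood equation in direction $\kappa$ reads
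\[
 \hat\mu(K\kappa)=\int K\kappa e^{q_*+\Delta}
 =\mu(K\kappa)+\int Kf_h\kappa\Delta+O\bigl(p^C(\delta+\eta^2)\bigr).
\]
The last integral equals $f(x)\Delta^{(\alpha)}(0)$, and \eqref{eq:lin} follows.

For \tH, let $\psi[q]:=-v^{-1}\dv(KvDq)$ on $U$ and $\psi[q]:=0$ elsewhere. The field $KvDq$ is Lipschitz with compact support, so $\mu(\psi[q])=0$. By (C2) and \eqref{F},
\begin{equation}\label{eq:DKv}
 \|D(Kv)\|\le C\rho^{a-1}\le C\sqrt K\quad\text{almost everywhere on }U,
\end{equation}
whence $|\psi[q]|\le p^C\|Dq\|_K$. The normal equations can be written as
\[
 \hat\mu(KD\Delta^\top Dq)=\hat\mu(\psi[q])+\hat\mu\bigl(KD(g_h-q_*)^\top Dq\bigr)\qquad(q\in V_p).
\]
The expectation of the bilinear form on the left is bounded below by $\|Dq\|_K^2/B$ on the diagonal. Hence, with probability tending to one, there is a unique minimizer, and $\|D\Delta\|_K=O_p(p^C(\delta+N^{-1/2}))$. Replacing $\hat\mu$ by $\mu$ on the left and omitting the last term on the right causes an error $O_p(p^C(\delta+N^{-1}))\|Dq\|_K$. Define $r\in V_p$, up to a constant, by $\int KvDr^\top Dq=q^{(\alpha)}(0)$ for all $q\in V_p$. Then $\|Dr\|_K\le p^C$, and the choice $q=r$ proves \eqref{eq:lin} with $\psi_\alpha:=\psi[r]$.

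For bounded $p$, the functions $G_{\alpha,n}$ are clearly bounded in $L^2$. By a subsequence argument, it remains to prove (b).

\smallskip\noindent
\textbf{Step 2 (the limit for \tM\ and \tL).}
Let $p\to\infty$, $\tilde V:=\{q(\cdot/p):q\in V_p\}$ and $w:=(Kv)(\cdot/p)$. The weights $w$ are uniformly bounded, vanish outside $pU$ and tend to $1$ locally uniformly. The function $\tilde\kappa:=p^{-d-|\alpha|}\kappa(\cdot/p)$ satisfies
\begin{equation}\label{eq:kappa}
 \int w\tilde\kappa\tilde q=\tilde q^{(\alpha)}(0)\qquad(\tilde q\in\tilde V).
\end{equation}
By Lemma~\ref{lem:limit}(a), the functionals on the right have bounded norms, so $\int w\tilde\kappa^2=O(1)$. Along a subsequence of any given subsequence, $\tilde\kappa$ thus converges locally uniformly on $\C^d$ to some $\kappa_\infty\in\PW$, and $\sqrt w\tilde\kappa\to\kappa_\infty$ weakly in $L^2$.

Inserting the functions of Lemma~\ref{lem:limit}(b) into \eqref{eq:kappa} gives $\int\kappa_\infty G=G^{(\alpha)}(0)$ for all $G\in\cT$. By \eqref{eq:repr}, $\kappa_\infty=G_\alpha$. Moreover,
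\[
 \int w\tilde\kappa^2=\tilde\kappa^{(\alpha)}(0)\to G_\alpha^{(\alpha)}(0)=\int G_\alpha^2,
\]
so $\sqrt w\tilde\kappa\to G_\alpha$ strongly. The function $G_{\alpha,n}$ is $\sqrt w\tilde\kappa$ times a bounded factor which tends to $1$ pointwise. Hence $G_{\alpha,n}\to G_\alpha$ in $L^2$.

\smallskip\noindent
\textbf{Step 3 (the limit for \tH).}
Put $\tilde r:=p^{2-d-|\alpha|}r(\cdot/p)$ and $\cA\tilde q:=\dv(wD\tilde q)$. Then
\[
 \int wD\tilde r^\top D\tilde q=\tilde q^{(\alpha)}(0)\quad(\tilde q\in\tilde V),\qquad
 G_{\alpha,n}=-\cA\tilde r/v(\cdot/p)\ \text{ on }pU .
\]
As in Step~2, along subsequences $D\tilde r$ converges locally uniformly to a curl-free field $F$ with components in $\PW$, $\sqrt wD\tilde r\to F$ weakly, and $\int F^\top DG=G^{(\alpha)}(0)$ for all $G\in\cT$. In particular, $-\dv F=G_\alpha$.

Since $F$ is curl-free, $\widehat F(\xi)=i\xi\,b(\xi)$ for a scalar function $b$ with $\|\xi\|b\in L^2(S)$. Approximating $b$ by smooth functions with compact support in $\operatorname{int}S\setminus\{0\}$, we find $E_j\in\cT$ with $DE_j\to F$ in $L^2$. Choose $l$ with $\alpha_l\ge1$, and let $\alpha'$ be $\alpha$ with this entry reduced by one. Then
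\[
 \int w\|D\tilde r\|^2=\tilde r^{(\alpha)}(0)\to F_l^{(\alpha')}(0)
 =\lim_jE_j^{(\alpha)}(0)=\lim_j\int F^\top DE_j=\int\|F\|^2 .
\]
So $\sqrt wD\tilde r\to F$ strongly.

We need convergence of one more derivative. After rescaling, \eqref{eq:DKv} and the last inequality of Lemma~\ref{lem:model}(a) give
\[
 \|\cA\tilde q\|_{L^2}\le C\|\sqrt wD\tilde q\|_{L^2}\qquad(\tilde q\in\tilde V).
\]
Fix $j$, and let $\tilde q\in\tilde V$ approximate $E_j$ as in Lemma~\ref{lem:limit}(b). Since $\|Dw\|\le C/p$, we have $\sqrt wD\tilde q\to DE_j$ and $\cA\tilde q\to\dv DE_j$ in $L^2$. Therefore
\[
 \limsup\|\cA\tilde r-\dv F\|_{L^2}\le C\|F-DE_j\|_{L^2}+\|\dv(DE_j-F)\|_{L^2}\le C\|F-DE_j\|_{L^2}.
\]
Letting $j\to\infty$ shows that $-\cA\tilde r\to G_\alpha$, and hence $G_{\alpha,n}\to G_\alpha$, in $L^2$.

\smallskip\noindent
\textbf{Step 4 (asymptotic normality).}
Condition \eqref{F} forces $h=O(1)$. So $\tau\to0$, and $n\tau^d=N/p^d\to\infty$. Let
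\[
 Z_n(G):=(n\tau^df(x))^{-1/2}\sum_{i=1}^n\bigl[G((X_i-x)/\tau)-\Ex G((X_1-x)/\tau)\bigr].
\]
By \eqref{F}, $f(x+\tau z)/f(x)\to1$ locally uniformly. If $G$ is bounded with compact support, then $\Ex Z_n(G)^2\to\int G^2$, and $Z_n(G)\to_d\mathcal N(0,\int G^2)$ by Lindeberg's theorem. Moreover, $\Ex Z_n(G)^2\le B^2\int G^2$ for every $G$ vanishing outside $pU$. By approximation in $L^2$ and the Cram\'er--Wold device, $(Z_n(G_{\alpha,n}))_\alpha\to_d\mathcal N(0,\Gamma)$, and the second moments converge. After standardization, the remainder in \eqref{LE} is $O_p(p^k(N^{1/2}\delta+N^{-1/2}))=o_p(1)$.
\end{proof}

\subsection{Local Hyv\"arinen Score Estimation}

\begin{proof}[\bf Proof of Theorem~\ref{thm:H}]
Let $T:=\sum_{j=1}^ph^jt_j$ and $\Delta:=\hat q-T$, so that the left-hand side in the theorem is $\Delta^{(\alpha)}(0)$. The normal equations are $\hat a(\Delta,q)=\hat\lambda(q)$ for all $q\in V^0$, where
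\[
 \hat a(r,q):=\hat\mu(KDr^\top Dq),\qquad
 \hat\lambda(q):=-\hat\mu\bigl(\dv(KDq)+KDT^\top Dq\bigr).
\]
These forms differ from their expectations $a$ and $\lambda$ by $O_p(N^{-1/2})$.

Let $P$ be the Taylor polynomial of $f_h$ at $0$ of degree $m$. Since $f$ is bounded, $h^{-m}|f_h(z)-P(z)|\le C\|z\|^m$ on $\R^d$, and the left-hand side tends to $0$ pointwise. Dominated convergence and integration by parts give
\begin{align*}
 a(r,q)&=f(x)\Bigl(\langle r,q\rangle+h\int Kt_1Dr^\top Dq\Bigr)+O(h^2),\\
 \lambda(q)&=\int K(DP-P\,DT)^\top Dq+o(h^m).
\end{align*}
As power series in $h$, $P$ and $f(x)\exp(\sum_{j=1}^mh^jt_j)$ agree modulo $h^{m+1}$. Therefore, modulo $h^{m+1}$,
\[
 DP-P\,DT=f(x)\bigl(h^{p+1}Dt_{p+1}+h^{p+2}(Dt_{p+2}+t_1Dt_{p+1})\bigr),
\]
where the second term is absent if $m=p+1$. Comparing powers of $h$, we see that the solution of $a(b,\cdot)=\lambda$ is $b=\sum_{j=1}^{m-p}h^{p+j}b_j+o(h^m)$. Finally,
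\[
 \hat a(\Delta-b,q)=(\hat\lambda-\lambda)(q)-(\hat a-a)(b,q)
 =-(\hat\mu-\mu)\bigl(\dv(KDq)\bigr)+o_p(N^{-1/2}),
\]
because the coefficients of $T$ and $b$ tend to zero. Since $\hat a\to f(x_o)\langle\cdot,\cdot\rangle$ in probability, $\hat q$ is the unique minimizer with probability tending to one, and $\Delta-b=O_p(N^{-1/2})$. The choice $q=r_\alpha$ completes the proof.
\end{proof}

\subsection{Efficiency}

Write $\Lambda:=\Lambda_n$. In case (D), let $m_n$ attain the minimum in the definition of $\Lambda$. Comparison with each fixed $m$ shows that $\Lambda\le n^{o(1)}$, and hence $m_n\to\infty$. From $\Lambda\ge M_{m_n}^{2/(2m_n+d)}$ and the growth condition on $(M_m)$ we get $\Lambda/m_n\to\infty$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:eff}(a)]
We find $p\to\infty$ and $h$ such that, uniformly on $\cF(B)$, condition \eqref{F} holds with some constant, and
\begin{equation}\label{eq:tuning}
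 \tau\Lambda\to1,\qquad p^kN^{-1/2}\to0,\qquad p^kN^{1/2}\delta\to0\qquad\text{for every }k .
\end{equation}
Theorem~\ref{thm:LE}(b) then applies to every sequence of densities in $\cF(B)$, which proves the assertion for bounded losses. For \tM\ and squared error, we use in addition that the remainder is deterministic and that the second moments converge in Step~4.

In case (D), let $m:=m_n$ and $p:=\lceil\min\{m^2,\sqrt{m\Lambda}\}\rceil$. Then $m/p\to0$, $p/\Lambda\to0$ and $p\le m^2$. Fix $\theta\in[1/2,1)$ and put $h:=\theta^2p/\Lambda$. Then $h\to0$, \eqref{F} holds, $p\le n^{o(1)}$ and $N=n^{1-o(1)}$. Lemma~\ref{lem:jackson} applies to $g_h$ with $L=\|g\|_*M_mh^m$. Since $M_m\Lambda^{-m}=(\Lambda^d/n)^{1/2}$, it gives
\[
 N^{1/2}\delta\le C_\theta\|g\|_*\,p^{d+J}\theta^m(h\Lambda)^{d/2}\le C_\theta\|g\|_*\,p^{2d+J}\theta^{\sqrt p}
\]
for large $n$. The right-hand side decays faster than any power of $p$. By a diagonal argument, this remains true if $\theta=\theta_n\to1$ slowly enough, and then \eqref{eq:tuning} holds.

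In case (A), let $p:=\lceil\Lambda+\sqrt\Lambda\rceil$ and $h:=p/(p+2)$. Then $g_h$ is holomorphic and bounded by $B$ on $\Omega_p^+$, and \eqref{F} follows from Cauchy's estimate. Lemma~\ref{lem:model}(b) gives $N^{1/2}\delta\le Bp^Ce^{\Lambda-p}\le Bp^Ce^{-\sqrt\Lambda}$. Again \eqref{eq:tuning} holds.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:eff}(b)]
For $G\in\cT$, define $\phi_n:=0$ outside $W$, and on $W$ let
\[
 \phi_n(y):=(\Lambda^d/n)^{1/2}\,G(\Lambda(y-x))\ \text{ in case (D)},\qquad
 \phi_n(y):=(\Lambda^d/n)^{1/2}\,\Phi_\Lambda(y-x)\ \text{ in case (A)},
\]
with $\Phi_\Lambda$ from Lemma~\ref{lem:dbar}. We claim that $\|\phi_n\|_*\to0$. In case (A), $\|\phi_n\|_*\le C\Lambda^{d/2}e^{(\theta-1)\Lambda}$. In case (D), let $\widehat G$ be supported in $\theta S$. Then
\[
 \|\phi_n\|_*\le C\sup_m\theta^m\bigl(\Lambda^{2m+d}/(nM_m^2)\bigr)^{1/2}.
\]
The last factor is at most $1$, and it tends to $0$ for each fixed $m$. This proves the claim.

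In both cases, $\sup|\phi_n|\le n^{-1/2+o(1)}$ and $\sqrt n\int|\phi_n|\to0$. Moreover, $(n/\Lambda^d)^{1/2}\phi_n(x+\cdot/\Lambda)\to G$ in $L^2$, and its derivatives at $0$ up to order $J$ converge to those of $G$.

Now take $s$ orthonormal functions in $\cT$. From here on, $G$ and $\phi_n$ denote the corresponding $\R^s$-valued functions. For $t\in\R^s$, let $f_{n,t}$ be the probability density proportional to
\[
 f_o+\sigma_{f_o}t^\top\phi_n\ \text{ if }g=f,\qquad f_o\exp(\sigma_{f_o}t^\top\phi_n)\ \text{ if }g=\ell .
\]
The normalizing constant is $1+o(n^{-1/2})$. For fixed $t$ and large $n$, the density $f_{n,t}$ belongs to the set in the supremum. By \eqref{eq:repr},
\[
 \sigma_{f_o}^{-1}\sqrt{n/\Lambda^{d+2|\alpha|}}\,\bigl(g_{n,t}^{(\alpha)}(x)-g_o^{(\alpha)}(x)\bigr)
 \ \to\ t^\top\!\int G_\alpha G=:(At)_\alpha .
\]

Let $Y_n$ be $\sqrt n\sigma_{f_o}\phi_n/f_o$ if $g=f$, and $\sqrt n\sigma_{f_o}\phi_n$ if $g=\ell$, in either case centered under $f_o$. Then $\sup\|Y_n\|\le n^{o(1)}$, the covariance matrix of $Y_n(X_1)$ tends to the identity, and on $\{f_o>0\}$,
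\[
 f_{n,t}/f_o=1+n^{-1/2}t^\top Y_n+r_n,\qquad\sup|r_n|\le n^{-1+o(1)},\qquad\int r_nf_o=0 .
\]
In particular, $\sum_ir_n(X_i)=o_p(1)$ under $f_o$. Expanding the logarithm gives
\[
 \sum_{i=1}^n\log\frac{f_{n,t}}{f_o}(X_i)=t^\top n^{-1/2}\sum_{i=1}^nY_n(X_i)-\|t\|^2/2+o_p(1),
\]
and the normalized sum is asymptotically standard Gaussian by Lindeberg's theorem.

The local asymptotic minimax theorem \cite[Theorem~3.11.5]{VW} applies to experiments with such an expansion and to parameters whose standardized increments converge to a linear map $At$. It states that, for any sequence of estimators and any loss function $\omega$, the supremum over finite sets of values $t$ of the lower limit of the maximal risk is at least $\int\omega\,d\mathcal N(0,AA^\top)$. Our risk is standardized with $\sigma_{f_{n,t}}$, which tends to $\sigma_{f_o}$. Since $\omega$ is nondecreasing along rays, we may apply the theorem to $\omega(\theta\,\cdot)$ with any $\theta<1$. This gives the lower bound $\int\omega(\theta\,\cdot)\,d\mathcal N(0,AA^\top)$.

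Finally, let the components of $G$ be the first $s$ elements of an orthonormal basis of $\PW$ contained in $\cT$. By Parseval's identity, $AA^\top\to\Gamma$ as $s\to\infty$. Fatou's lemma, with $s\to\infty$ and $\theta\to1$, yields the assertion.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:finite}]
Choose $\theta_m\to1$ so slowly that Lemma~\ref{lem:jackson} applies with $\theta=\theta_m$ and $p=m^2$ for large $m$, and that $C_{\theta_m}m^k\theta_m^m\to0$ for every $k$.

It suffices to bound the upper limit in $m$ of the first expression from above, and the lower limit in $m$ of the second from below, by $\Ex\,\omega(\zeta)$. Suppose one of these bounds fails. Then it fails by a fixed amount along pairs $(m,n)$ with $m\to\infty$, where for each $m$ we may take $n$ as large as we wish. We can thus arrange that $\Lambda:=\Lambda_{n,m}$ satisfies
\[
 \Lambda=n^{o(1)},\qquad m^2/\Lambda\to0,\qquad\Lambda^{2j+d}\le nM_j^2\ \text{ for }j\le m,
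\]
with equality for $j=m$. Only these properties were used in case (D) of the two preceding proofs. Applying those proofs along the pairs $(m,n)$, with some $f_o\in\bigcap_m\cF_m(B/2)$, gives a contradiction.
\end{proof}

\subsection{Auxiliary Results}\label{app:aux}

The first lemma transfers classical polynomial inequalities to holomorphic functions.

\begin{lem}\label{lem:inverse}
Fix $C_0\ge1$. For a bounded holomorphic function $q$ on $\Omega_p=(1+1/p)\Omega$ which is real on $U$, let $[q]:=\|q\|_K+e^{-C_0p}\sup_{\Omega_p}|q|$. Then
\[
 \text{(a)}\ \ \|q\|_{(J)}\le p^C[q],\qquad
 \text{(b)}\ \ \sup_{U/2}|q|\le Cp^{d/2}[q],\qquad
 \text{(c)}\ \ \int K^2\|Dq\|^2\le Cp^2[q]^2,
\]
where (c) requires (C2).
\end{lem}

\begin{proof}
Let $Q(y,r):=y+[-r,r]^d$. A real polynomial $P$ of degree at most $k$ satisfies
\begin{equation}\label{eq:legendre}
 P(y)^2\le C(k/r)^d\int_{Q(y,r)}P^2,\qquad
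 \int_{Q(y,r/2)}\|DP\|^2\le C(k/r)^2\int_{Q(y,r)}P^2 .
\end{equation}
Indeed, the orthonormal Legendre polynomials are uniformly bounded at $0$, and Legendre's equation gives $\int_{-1}^1(1-t^2)P'^2\le k(k+1)\int_{-1}^1P^2$ in one variable. We also use Markov's inequality \cite{Wi}: if a convex body $E$ contains a ball of radius $r$, then $\max_E\|DP\|\le2k^2r^{-1}\max_E|P|$.

Choose $c_1>0$ such that $|\gamma(y+z)-\gamma(y)|<s$ whenever $\|z\|\le8\sqrt d\,c_1s$. If $y\in U$ and $r\le c_1(\rho(y)+1/p)$, then the complex ball with center $y$ and radius $8\sqrt d\,r$ lies in $\Omega_p$. Let $P$ be the Taylor polynomial of $q$ at $y$ of degree $k:=\lceil2C_0p\rceil$. On the ball of half this radius, $|q-P|\le2^{-k}\sup|q|\le[q]$. By Cauchy's estimates,
\begin{equation}\label{eq:taylor}
 |(q-P)^{(\beta)}|\le Cr^{-|\beta|}[q]\quad\text{on }Q(y,r),\qquad|\beta|\le J .
\end{equation}

For (b), take $r=c_1/4$. Then $K\ge c$ on $Q(y,r)$, and \eqref{eq:legendre} and \eqref{eq:taylor} give the result.

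For (c), take $r=r(y)=c_1\rho(y)/2$. On $Q(y,r)$, the kernel is bounded above and below by constant multiples of $\rho(y)^a$. Since $2a-2\ge a$, \eqref{eq:legendre} and \eqref{eq:taylor} give
\[
 \int_{Q(y,r/2)}K^2\|Dq\|^2\le Cp^2\int_{Q(y,r)}K\,(q^2+[q]^2).
\]
Now sum over a Whitney covering of $U$ by cubes $Q(y,r(y)/2)$ whose doubles have bounded overlap.

For (a), take $r=c_1/p$. Let $E_0$ be a small closed real ball around $0$. As $\gamma$ is Lipschitz and homogeneous,
\begin{equation}\label{eq:cone}
 \gamma((1-t)y+tb)\le1-t/2\qquad(b\in E_0,\ 0\le t\le1).
\end{equation}
Let $E$ be the convex hull of $y$ and the ball $E_1:=(1-s)y+sE_0$, where $s=c/p$ is so small that $E\subset Q(y,r)$. Let $z_*$ maximize $|P|$ on $E$. By Markov's inequality, $|P|\ge|P(z_*)|/2$ on the ball $E_2:=(1-t)z_*+tE_1$, where $t=c/k^2$. The radius of $E_2$ is at least $c/p^3$, and $\rho\ge ts/2\ge c/p^3$ on $E_2$ by \eqref{eq:cone}. Hence (C1) and \eqref{eq:taylor} give
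\[
 \max_E|P|\le p^C\Bigl(\int_{E_2}KP^2\Bigr)^{1/2}\le p^C[q].
\]
Repeated use of Markov's inequality bounds $|q^{(\beta)}(y)|=|P^{(\beta)}(y)|$ for $|\beta|\le\min\{J,k\}$, and \eqref{eq:taylor} covers any remaining orders.
\end{proof}

The next lemma is a local Jackson inequality. Efficiency depends on the fact that $\theta$ may be arbitrarily close to $1$.

\begin{lem}\label{lem:jackson}
Let $\gamma$ be a norm on $\R^d$ and $\theta\in(0,1)$. There are constants $\eps,C_\theta>0$ with the following property. If $d+J<m\le\eps p$, and if $\phi\in\mathcal C^m(2U)$ satisfies $|D^m\phi(z;v)|\le L$ for $z\in2U$ and $v\in\bar U$, then some polynomial $q$ of degree at most $p$ satisfies
\[
 \|\phi-q\|_{(J)}\le C_\theta\,p^{d+J}L\,(\theta p)^{-m}.
\]
\end{lem}

\begin{proof}
It suffices to prove the bound with $\theta^2$ in place of $\theta$. Subtracting the Taylor polynomial of degree $m-1$ at $0$, we may assume that $|\phi|\le2^mL/m!$ on $2U$.

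Let $k:=\lfloor\eps_1p\rfloor$, where $\eps_1$ is chosen below, and let $\eps\le\eps_1/4$, so that $2m\le k$. We use an Ehrenpreis cut-off function $\chi$, namely the convolution of the indicator of $\frac32U$ with $2k$ copies of a fixed smooth probability density, rescaled to have support in $U/(8k)$. Then $\chi=1$ near $\bar U$, $\chi$ has compact support in $2U$, and
\[
 |\partial_v^j\chi|\le(C_1k)^j\qquad(0\le j\le2k,\ v\in\bar U),
\]
where $C_1$ depends only on $U$. Put $\lambda=\lambda(\xi):=\max_{v\in\bar U}\xi^\top v$. We split the Fourier inversion integral of $\chi\phi$ at $\lambda=\theta p$.

\smallskip\noindent
\textbf{High frequencies.}
Let $\lambda\ge\theta p$, and let $v$ attain the maximum. Choose $\eps_1$ so small that $\eta:=C_1k/\lambda$ satisfies $\eta\le1-\theta$ and $8\eta\le e^{-32C_1}$. Consider $\psi(z):=\chi(z)e^{-i\xi^\top z}$ and the operator $T:=(i/\lambda)\partial_v$. Then $|(1-T)^j\psi|=\lambda^{-j}|\partial_v^j\chi|\le\eta^j$ for $j\le2k$. We apply to $\psi$ the Chaundy--Bullard identity
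\[
 1=T^m\sum_{j<k}\binom{m+j-1}{j}(1-T)^j+(1-T)^k\sum_{j<m}\binom{k+j-1}{j}T^j .
\]
For a number $T\in[0,1]$, this polynomial identity says that in coin tossing either $m$ successes precede $k$ failures, or vice versa. We obtain $\psi=T^m\psi_1+\psi_2$, where $\psi_1$ and $\psi_2$ have compact support in $2U$ and
\[
 |\psi_1|\le(1-\eta)^{-m}\le\theta^{-m},\qquad
 |\psi_2|\le\eta^k(1+\eta)^m\,2^{k+m}\le(8\eta)^k .
\]
Integrating by parts $m$ times gives
\[
 |\widehat{\chi\phi}(\xi)|\le CL\lambda^{-m}\bigl(\theta^{-m}+(8\eta)^k(2\lambda)^m/m!\bigr).
\]
The last summand equals $(8\eta)^{k-m}(16C_1k)^m/m!\le(8\eta)^{k/2}e^{16C_1k}\le1$. So $|\widehat{\chi\phi}(\xi)|\le CL(\theta\lambda)^{-m}$. As $m>d+J$, these frequencies contribute at most $Cp^{d+J}L(\theta^2p)^{-m}$ in the norm $\|\cdot\|_{(J)}$.

\smallskip\noindent
\textbf{Low frequencies.}
If $\lambda\le\theta p$ and $z\in U$, then $t:=\xi^\top z/(\theta p)\in[-1,1]$. Choose $b>0$ with $\theta\sinh b<b$. Cauchy's estimate on the Bernstein ellipse with parameter $e^b$ bounds the $j$-th Chebyshev coefficient of $t\mapsto e^{i\theta pt}$ by $2\exp(\theta p\sinh b-jb)$. The derivatives up to order $J$ of the $j$-th Chebyshev polynomial are bounded by $j^{2J}$ on $[-1,1]$. Truncating the series at $j=p$ thus approximates $e^{i\xi^\top z}$ within $Ce^{-cp}$ in the norm $\|\cdot\|_{(J)}$.

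We insert these polynomials into the inversion integral over $\{\lambda\le\theta p\}$ and take the real part. The result is a polynomial of degree at most $p$, and the error is at most $Cp^de^{-cp}2^mL/m!$. For small $\eps$ we have $(2p)^m/m!\le(2e/\eps)^{\eps p}\le e^{cp}$, so this error is at most $Cp^dLp^{-m}$.
\end{proof}

The last lemma shows that all frequencies in the interior of $S$ occur in the analytic classes. It uses the standard device of correcting a cut-off function by a solution of the $\bar\partial$-equation.

\begin{lem}\label{lem:dbar}
In the setting of model (B), let $G\in\cT$ and $F_p(z):=G(pz)e^{-pz^\top z}$. There are $\theta<1$ and, for all real $p\ge1$, holomorphic functions $\Phi_p$ on $\theta^{-1}\Omega$, real on $U$, such that
\[
 \sup_{\theta^{-1/2}\Omega}|\Phi_p|\le Ce^{\theta p}\qquad\text{and}\qquad\|\Phi_p-F_p\|_{(J)}\le Ce^{-cp}.
\]
\end{lem}

\begin{proof}
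Choose $\theta<1$ such that $\widehat G$ is supported in $\theta^3S$. Then
\[
 |F_p(z)|\le C\exp\bigl(p(b(z)-\|z\|^2)\bigr),\qquad b(z):=\theta^3\nu(\im z)+2\|\im z\|^2 .
\]
The function $u'(z):=\theta u(\theta z)$ is plurisubharmonic on $\Omega':=\theta^{-1}\Omega$, and $0\le u'\le\theta$. By Lemma~\ref{lem:nu}, $u'(z)=(\theta^2+o(1))\nu(\im z)$ as $z\to0$. So $b\le u'$ on some ball $\{\|z\|\le2r\}\subset\Omega$. Let $\chi$ be a smooth function with support in this ball which equals $1$ for $\|z\|\le r$.

H\"ormander's theorem \cite[Theorem~4.4.2]{Ho2} states the following. If $\varphi$ is plurisubharmonic on a pseudoconvex open set and $\beta$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\beta|^2e^{-\varphi}<\infty$, then $\bar\partial v=\beta$ has a solution with
\[
 \int|v|^2e^{-\varphi}(1+\|z\|^2)^{-2}\le\int|\beta|^2e^{-\varphi}.
\]
We apply it on $\Omega'$ with $\varphi=2pu'$ and $\beta=F_p\,\bar\partial\chi$. Since $\beta$ is supported in $\{r\le\|z\|\le2r\}$, we get
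\[
 \int_{\Omega'}|v|^2e^{-2pu'}\le Ce^{-2pr^2}.
\]
The function $\Phi_p:=\chi F_p-v$ is holomorphic, and its norm in $L^2(\Omega')$ is at most $Ce^{\theta p}$. The mean value inequality gives the first bound.

By \eqref{eq:disc}, $\bar U$ has a complex neighborhood in $\Omega'$ on which $u'\le r^2/2$ and $b\le r^2/2$. There, the holomorphic function $\Phi_p-F_p=(\chi-1)F_p-v$ has $L^2$-norm at most $Ce^{-pr^2/2}$. Cauchy's estimates give the second bound. Finally, replacing $\Phi_p(z)$ by $(\Phi_p(z)+\overline{\Phi_p(\bar z)})/2$ makes it real on $U$ and preserves both bounds.
\end{proof}

\end{document}
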